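# Comparing Covering Numbers of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo, Bartlett, Shawe-Taylor, and Williamson bounded the entropy numbers of a support vector (SV) machine by an explicit function of the eigenvalues of its kernel, and suggested using the bound to choose among kernels. We ask whether the kernel with the smaller bound really has the smaller hypothesis class. If the eigenvalue expressions for two kernels are ordered under every input distribution, we show that all the entropy numbers on any m points are ordered in the same way, up to a factor O(log log m). No assumption is made on the eigenfunctions, the eigenvalue decay, or the input dimension. The factor cannot be improved, even for Gaussian kernels. For any two widths, however close, there are samples on which the wider kernel has an entropy number larger by a factor of order log log m.**

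***Index Terms*—Covering numbers, entropy numbers, Gaussian kernels, model selection, small ball probabilities, support vector (SV) machines.**

## I. Introduction

The capacity of an SV machine depends on its kernel. Building on [19], Guo *et al.* [8] expressed this dependence through a covering number bound that can be computed from eigenvalues. They proposed it as a tool for model order selection, and used it to support the expectation that a wider Gaussian kernel gives a simpler class.

An inequality between two upper bounds, however, need not say anything about the quantities being bounded. Moreover, this bound can be loose. For the periodic Sobolev kernel of order $s>1/2$ it is of order $(\ln n)^{1/2-s}$, whereas the $n$th entropy number is of order $(\ln n)^{-s}$ [4]. Here we determine how far the *ranking* of kernels given by the bound can differ from the true ranking.

Let $X$ be a set of $m\le\infty$ points. A *kernel* is a bounded function $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ maps $X$ into a real Hilbert space. By homogeneity we may take weight vectors of norm at most one, so the hypothesis class is

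$$\mathcal F_k=\{x\mapsto\langle w,\Phi(x)\rangle:\ |w|\le1\}.$$

Let $\mathcal N(\epsilon,k)$ be the least number of closed $\epsilon$-balls of $\ell_\infty(X)$ that cover $\mathcal F_k$. The entropy numbers are $\epsilon_n(k)=\inf\{\epsilon:\mathcal N(\epsilon,k)\le n\}$.

Given eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and a real number $n\ge1$, let $j^*$ be the least $j$ with $\lambda_{j+1}<(\lambda_1\cdots\lambda_j/n^2)^{1/j}$, and put

$$\epsilon_n^*=\Bigg(j^*\Big(\frac{\lambda_1\cdots\lambda_{j^*}}{n^2}\Big)^{1/j^*}+\sum_{i>j^*}\lambda_i\Bigg)^{1/2}.\tag{1}$$

If all the eigenvalues vanish, put $\epsilon_n^*=0$. The bound of [8] is $\epsilon_n(k)\le6C_k\epsilon_n^*$, where $C_k$ bounds the eigenfunctions.

Eigenvalues depend on a measure and covering numbers do not, so we let the measure vary. For a finitely supported probability measure $\mu$ on $X$, let $\epsilon_n^*(k,\mu)$ be (1) for the integral operator of $k$ on $L_2(\mu)$, with the eigenvalues padded by zeros. We write

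$$k\sqsubseteq k'\quad\text{if}\quad\epsilon_n^*(k,\mu)\le\epsilon_n^*(k',\mu)\ \text{ for all such }\mu\text{ and all real }n\ge1.$$

Finally, let $\Lambda(m)=\ln\ln(16m)$ and $k_\sigma(x,x')=\exp(-|x-x'|^2/\sigma^2)$.

*Theorem 1 (Main Result):*

1) There is an absolute constant $C$ such that, whenever $k\sqsubseteq k'$ on a set of $m\le\infty$ points,

$$\epsilon_n(k)\le C\,\Lambda(\min\{m,n\})\,\epsilon_n(k')\qquad\text{for all }n\in\mathbb N.\tag{2}$$

2) Let $0<\sigma<\tau$. Then $k_\tau\sqsubseteq k_\sigma$ on every subset of $\mathbb R^d$. There is $c=c(\tau/\sigma)>0$ such that, for every sufficiently large $m$, some set of at most $m$ points in dimension $O(\ln m)$ satisfies

$$\epsilon_n(k_\tau)\ge c\,\Lambda(m)\,\epsilon_n(k_\sigma)>0\qquad\text{for some }n,\tag{3}$$

$$\ln\mathcal N(\epsilon,k_\tau)\ge c\,\Lambda(m)^2\ln\mathcal N(\epsilon,k_\sigma)>0\qquad\text{for some }\epsilon.\tag{4}$$

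Thus widening a Gaussian kernel can increase an entropy number, and the largest possible increase is of order exactly $\ln\ln m$. The same $n$ appears on both sides of (2), so nothing is lost in the size of the cover.

Sharper covering number estimates than those of [8] have since been obtained for Gaussian kernels [10], [16], and spectral estimates for general kernels appear in [18]. These treat one kernel at a time. For comparing two widths, the standard tool is the inclusion $\mathcal F_{k_\tau}\subset(\tau/\sigma)^{d/2}\mathcal F_{k_\sigma}$ [17], which loses a factor exponential in the dimension. Rescaling gives monotonicity on a star-shaped domain, but does not apply to a fixed sample. We know of no earlier dimension-free inequality of the form (2).

Our proof passes through Gaussian small ball probabilities. Their connection with covering numbers is due to Kuelbs and Li [9] and Li and Linde [12], whose results concern regularly varying rates. We need a version that holds at a single scale and keeps the covering number to the first power. To obtain it we follow the approach of V. Milman and Szarek [14], who bounded the width of a truncated polytope by its total entropy, with a cubed logarithmic loss. Here only an *increment* of the entropy may be used.

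Section II collects the known results that we use. Section III states the technical theorems and outlines the proof, which is given in Appendix A. Section IV constructs the Gaussian example, using estimates proved in Appendix B.

## II. Definitions and Previous Results

We write $B$ for the Euclidean unit ball of the space under discussion, $B_\infty$ for the unit cube, and $G^\circ$ for the polar of $G$. For a symmetric convex body $V$, let $N(G,V)$ be the least number of translates of $V$ that cover $G$. A set is *$V$-separated* if no difference of two distinct points lies in $V$. Let $M(G,V)$ be the largest size of a $V$-separated subset of $G$. Then

$$M(G,2V)\le N(G,V)\le M(G,V),$$

and the second inequality is realized by a cover with centers in $G$.

For kernels or matrices, $k\preceq k'$ means that $k'-k$ is positive semidefinite. It implies $\mathcal F_k\subset\mathcal F_{k'}$. Also, $\mathcal F_{k+k'}\subset\mathcal F_k+\mathcal F_{k'}$ for any two kernels.

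Let $g$ be a standard Gaussian vector, with law $\gamma$, and put $W(G)=\mathbb E\sup_{a\in G}\langle g,a\rangle$. We use the following standard facts [1], [11].

- If $G$ is symmetric and convex, then $e^{-|x|^2/2}\gamma(G)\le\gamma(x+G)\le\gamma(G)$. The upper bound, Anderson's inequality, holds for every centered Gaussian measure.
- If $\nu$ is $\kappa$-Lipschitz, then $\mathbb Ee^{s(\nu(g)-\mathbb E\nu(g))}\le e^{s^2\kappa^2/2}$ for all real $s$. In particular, $W(T)\le\sqrt{2\ln|T|}$ for finite $T\subset B$.
- Dudley's inequality: $W(G)\le C\int_0^\infty\sqrt{\ln N(G,sB)}\,ds$.

*Theorem 2 (Duality [2, Theorem 1]):* There are absolute constants $0<\alpha\le1\le\beta$ such that $N(G,sB)\le N(B,\alpha sG^\circ)^\beta$ for every symmetric convex body $G$, in any dimension, and every $s>0$.

For a nonzero kernel $k$ on a finite set, we work in the span of the feature vectors and put

$$A_k=\operatorname{conv}\{\pm\Phi(x):x\in X\},\qquad P_k(t)=\gamma(tA_k^\circ),$$

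$$\mathcal M(\epsilon,k)=M(\mathcal F_k,\epsilon B_\infty)=M(B,\epsilon A_k^\circ).$$

Thus $P_k(t)$ is the probability that a centered Gaussian vector with covariance $k$ lies in $tB_\infty$. The next lemma uses the arguments of [9].

*Lemma 3:* For all $t,u,\rho>0$,

$$\mathcal M(2t/u,k)\le\frac{e^{u^2/2}}{P_k(t)},\tag{5}$$

$$P_k\big(4W(A_k\cap\rho B)\big)\ge\frac1{2\mathcal M(\rho,k)}.\tag{6}$$

*Proof:* Write $A=A_k$. If points $w_i\in B$ are $(2t/u)A^\circ$-separated, the sets $uw_i+tA^\circ$ are disjoint. Each has measure at least $e^{-u^2/2}P_k(t)$, which gives (5).

Let $W_0=W(A\cap\rho B)$. By Markov's inequality, with probability at least $1/2$,

$$g\in2W_0(A\cap\rho B)^\circ\subset2W_0(A^\circ+B/\rho).$$

The last set is covered by $\mathcal M(\rho,k)$ translates of $4W_0A^\circ$. Anderson's inequality gives (6). □

## III. Comparison at a Single Scale

The main technical result says that (5) can nearly be reversed, for every kernel and at every scale.

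*Theorem 4:* There is an absolute constant $C_0$ with the following property. For every nonzero kernel $k$ on $m<\infty$ points and every $\epsilon>0$, there are $t,u>0$ with

$$\frac tu\le C_0\Lambda(m)\,\epsilon\qquad\text{and}\qquad\frac{e^{u^2/2}}{P_k(t)}\le4m^{1/4}\,\mathcal N(\epsilon,k).$$

The following proposition supplies many pairs to which Theorem 1 applies.

*Proposition 5:* If $k$ and $c$ are kernels and $c(x,x)=1$ for all $x$, then $k\sqsubseteq kc$.

For bounds of power type, the factor $\Lambda$ is needed at only one exponent. The same exponent is exceptional for the entropy of convex hulls [5], [7].

*Theorem 6:* Let $k\sqsubseteq k'$, and let $p>0$ with $p\ne2$. If $\ln\mathcal N(\epsilon,k')\le(a/\epsilon)^p$ for all $\epsilon>0$, then $\ln\mathcal N(\epsilon,k)\le C_p(a/\epsilon)^p$ for all $\epsilon>0$, where $C_p$ depends only on $p$. For $p=2$ there is no such constant.

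### Proof Outline

Appendix A proves (2) in four steps.

1) A Legendre transform turns $k\sqsubseteq k'$ into an inequality between determinants. The same calculation proves Proposition 5.
2) The determinant inequality implies $P_k\ge P_{k'}$.
3) We prove Theorem 4 by repeatedly averaging random feature vectors and rounding the result to a fixed net.
4) We remove the factor $4m^{1/4}$ by passing to a subsample on which $\mathcal F_k$ has enough additional separated functions to pay for it.

## IV. Example

We now prove part 2) of Theorem 1. Since $k_\sigma$ is the product of $k_\tau$ and a third Gaussian kernel, Proposition 5 gives $k_\tau\sqsubseteq k_\sigma$.

The sample will consist of many small clusters. Each is the vertex set of a box with harmonically decreasing sides, and different clusters have their long sides in different directions. The narrow kernel treats the clusters almost independently. The wide kernel couples them, so that each direction is long for one of the coupled clusters.

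Let $D\ge2$ be an integer and $L=\sum_{j=1}^D1/j$. Let $I$ be a set of $r$ cluster labels with a coloring $\chi:I\to\mathbb Z_D$. Put

$$X=I\times(\{-1,1\}^D)^D.$$

For $x=(i,s_1,\dots,s_D)\in X$, define $a_x\in(\mathbb R^D)^{\mathbb Z_D}$ by placing $s_j/(j\sqrt D)$ in block $j+\chi(i)$, for $j=1,\dots,D$. Then $|a_x|^2=\zeta:=\sum_{j\le D}j^{-2}<2$. For a positive semidefinite matrix $c$ indexed by $I$, define

$$k[c](x,x')=c(i,i')\langle a_x,a_{x'}\rangle.$$

*Lemma 7:*

a) For all $\epsilon>0$, $\ \ln\mathcal N(\epsilon,k[\mathrm{Id}])\le3r+26D/\epsilon^2$.

b) If $c(i,i)\le L^{-2}$ for all $i$ and $\ln r\le D$, then $\ln\mathcal N(\epsilon,k[c])\le\ln2+72D/\epsilon^2$ for all $\epsilon>0$.

c) Suppose that $c$ has rank at most $r/D$, that $c(i,i)\ge1/e$ for all $i$, and that the principal submatrix of $c$ on each color class is $\preceq\mathrm{Id}$. Then

$$\ln\mathcal N\Big(\frac L{6\sqrt r},k[c]\Big)\ge\frac{Dr}{50}-\ln2.$$

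The lemma is proved in Appendix B.

*The sample.* Rescale so that $\tau^2=2$, and let $T=\tau^2/\sigma^2>1$. Choose

$$D=\lfloor\sqrt{\ln m}\rfloor,\qquad J=\lceil L^{2/(T-1)}\rceil,\qquad I=(\mathbb Z_D\times\{1,\dots,J\})^J.$$

The color of a word $i=(i_1,\dots,i_J)$ is the sum of the $\mathbb Z_D$-components of its letters. Here $r=(DJ)^J$, so $\ln r$ is bounded by a power of $\ln D$. For large $m$ we therefore have

$$|X|=r2^{D^2}\le m,\qquad L\ge\Lambda(m)/3,\qquad4+\ln r\le D/L^2.\tag{7}$$

Associate orthonormal vectors $e_\omega$ with the $DJ$ letters $\omega$. Identify $x\in X$ with the point

$$\big(\sqrt{\ln J}\,e_{i_1},\dots,\sqrt{\ln J}\,e_{i_J},\ a_x/\sqrt r\big),$$

which lies in dimension $DJ^2+D^2=O(\ln m)$. Let $\mathbf 1$ denote a matrix of ones. On these points,

$$e^{-t|x-x'|^2/2}=c_t(i,i')\,e^{-t\zeta/r}\sum_{q\ge0}\frac{(t\langle a_x,a_{x'}\rangle/r)^q}{q!},\tag{8}$$

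where

$$c_t=\big((1-J^{-t})\mathrm{Id}+J^{-t}\mathbf 1\big)^{\otimes J}.$$

The kernels $k_\tau$ and $k_\sigma$ correspond to $t=1$ and $t=T$. Every term of (8) is positive semidefinite.

*The wide kernel.* Let $\Pi$ be the $J\times J$ projection matrix with all entries $1/J$. On a single letter, define

$$G=\mathbf 1_{D\times D}\otimes\Pi=J^{-1}\mathbf 1,\qquad G'=\mathrm{Id}_D\otimes(\mathrm{Id}_J-\Pi)\preceq\mathrm{Id}.$$

Let $\bar c$ be the sum, over $l=1,\dots,J$, of the tensor product with $G$ in position $l$ and $G'$ in all other positions. Expanding $c_1$ gives

$$c_1\succeq(1-1/J)^{J-1}\bar c\succeq\bar c/e.$$

The diagonal of $\bar c$ is $(1-1/J)^{J-1}\ge1/e$, and its rank is at most $J(DJ)^{J-1}=r/D$.

If two words have the same color and their $\mathbb Z_D$-components agree outside position $l$, then those components agree everywhere. On a color class, $\bar c$ is therefore the tensor product of an identity matrix with

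$$\sum_{l=1}^J(\mathrm{Id}-\Pi)^{\otimes(l-1)}\otimes\Pi\otimes(\mathrm{Id}-\Pi)^{\otimes(J-l)}.$$

This is a sum of mutually orthogonal projections, so Lemma 7c) applies to $\bar c$. The term $q=1$ of (8) gives $k_\tau\succeq k[\bar c]/(e^2r)$. Hence

$$\ln\mathcal N\Big(\frac L{6er},k_\tau\Big)\ge\frac{Dr}{50}-\ln2.\tag{9}$$

*The narrow kernel.* The matrix $c'=c_T-(1-J^{-T})^J\mathrm{Id}$ is positive semidefinite, with diagonal at most $J^{1-T}\le L^{-2}$. By (8),

$$k_\sigma\preceq c_T+\frac Tr\,k[\mathrm{Id}]+\frac Tr\,k[c']+k_{\rm rem},$$

where $k_{\rm rem}$ collects the terms with $q\ge2$ and has diagonal at most $2T^2/r^2$.

We cover the four classes separately. The first lies in a copy of $[-1,1]^r$, so $r^r$ balls of radius $1/r$ suffice. For $u\ge1$, cover the second and third at radius $u\sqrt T/r$ using Lemma 7a) and b). The fourth lies in one ball of radius $\sqrt2\,T/r$. The radii sum to at most $5Tu/r$, so (7) gives

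$$\ln\mathcal N\Big(\frac{5Tu}r,k_\sigma\Big)\le Dr\Big(\frac1{L^2}+\frac{98}{u^2}\Big).\tag{10}$$

*The comparison.* Take $n=\lfloor e^{Dr/100}\rfloor$ and $u=200$. For large $m$, (9) and (10) give

$$\epsilon_n(k_\tau)\ge\frac L{6er},\qquad\epsilon_n(k_\sigma)\le\frac{1000\,T}r,$$

which proves (3). Taking $u=L/(30eT)$ instead makes the two radii in (9) and (10) equal, and proves (4). The strict positivity in both statements holds because $\mathcal F_{k_\sigma}$ contains a segment of length $2$. □

## V. Conclusion

When the eigenvalue expression of [8] ranks two kernels in the same way under every input distribution, the ranking is correct up to a factor $\ln\ln m$ in the covering radius. This holds even when the bound itself is far from the covering numbers. Gaussian kernels of any two widths attain the factor.

Appendix B shows that the factor $\ln\ln n$ in (2) is also optimal for general kernels. For Gaussian kernels we have determined the optimal factor only as a function of $m$. As a function of the dimension alone, it lies between a multiple of $\ln d$ and $(\tau/\sigma)^{d/2}$, and we leave its order open.

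## Appendix A
## Proof of the Comparison Inequality

### Step One

*Lemma 8:* Suppose $k\sqsubseteq k'$, and let $K,K'$ be their Gram matrices on a finite set. Then, for every nonnegative diagonal matrix $\Theta$,

$$\det(\mathrm{Id}+\Theta K)\le\det(\mathrm{Id}+\Theta K').\tag{11}$$

In particular, $k(x,x)\le k'(x,x)$ for all $x$.

*Proof:* Fix $\mu$ and a nonzero spectrum, and let $\theta=(\lambda_1\cdots\lambda_{j^*}/n^2)^{1/j^*}$. The definition and minimality of $j^*$ give $\lambda_{j^*+1}<\theta\le\lambda_{j^*}$. Hence

$$(\epsilon_n^*)^2=\sum_i\min\{\lambda_i,\theta\},\qquad2\ln n=\sum_i\ln^+(\lambda_i/\theta).$$

These are the reverse water-filling equations of rate distortion theory [6]. As $n$ runs over $[1,\infty)$, $\theta$ runs over $(0,\lambda_1]$.

Define the concave function

$$\phi(z)=\min_{0<v\le1}(zv-\ln v)=\begin{cases}z,&z\le1,\\1+\ln z,&z>1,\end{cases}$$

and let $F(s)=\sum_i\phi(s\lambda_i)$ for $s>0$. Taking $v=\min\{1,\theta/\lambda_i\}$ in the $i$th term gives

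$$F(s)\le s(\epsilon_n^*)^2+2\ln n.$$

Equality holds if $s\theta=1$, and also if $n=1$ and $s\lambda_1\le1$. Thus every $s$ gives equality for some $n$, and every $n$ gives equality for some $s$. If $F'$ denotes the corresponding function for $k'$, it follows that

$$\epsilon_n^*(k,\mu)\le\epsilon_n^*(k',\mu)\ \text{ for all }n\quad\Longleftrightarrow\quad F(s)\le F'(s)\ \text{ for all }s.\tag{12}$$

This equivalence is trivial if either spectrum is zero. Next,

$$\ln(1+z)=\int_0^\infty\phi(sz)\,\frac{2\,ds}{(1+s)^3},$$

since both sides vanish at $0$ and applying $z\,d/dz$ to either gives $z/(1+z)$. Therefore $\prod_i(1+z\lambda_i)\le\prod_i(1+z\lambda_i')$ for all $z\ge0$. This is (11) for $\Theta=z\operatorname{diag}(\mu)$, and every $\Theta$ has this form. □

*Proof of Proposition 5:* We use the majorization argument of [3]. Let $H$ and $H'$ be the matrices with entries $\sqrt{\mu_x\mu_y}\,k(x,y)$ and $\sqrt{\mu_x\mu_y}\,k(x,y)c(x,y)$. Let $(v_j)$ and $(v_i')$ be orthonormal eigenbases for them, and let $\circ$ denote the entrywise product. Then

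$$\lambda_i'=\sum_jp_{ij}\lambda_j,\qquad p_{ij}=\langle v_i',((v_jv_j^\top)\circ c)\,v_i'\rangle\ge0.$$

The matrix $(p_{ij})$ is doubly stochastic because $c$ has unit diagonal. Concavity of $\phi$ gives $F\le F'$, and (12) applies. □

### Step Two

The determinants in (11) were used to control Gaussian box probabilities by Royen [15]. The proof below is a variant of the doubling argument of Nakamura and Tsuji, as applied by E. Milman [13].

*Lemma 9:* If (11) holds for all nonnegative diagonal $\Theta$, then $P_k(t)\ge P_{k'}(t)$ for all $t>0$.

*Proof:* Let $\xi,\xi'$ be centered Gaussian vectors with covariances $K,K'$. If $K'_{ii}=0$ then $K_{ii}=0$, and we delete that coordinate.

Fix $b>0$. Let $\mathcal G$ consist of the functions $f(x)=\exp(-\sum_iV_i(x_i))$ in which each $V_i$ is even and convex, vanishes at $0$, and has a $b$-Lipschitz derivative. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact under locally uniform convergence. The continuous ratio $\mathbb Ef(\xi')/\mathbb Ef(\xi)$ thus attains a maximum $\kappa$ on $\mathcal G$.

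Let $f$ be any maximizer, and put

$$\Psi(x,y)=f\Big(\frac{x+y}{\sqrt2}\Big)f\Big(\frac{x-y}{\sqrt2}\Big)=\Psi(y,x).$$

For every $x$, the function $f_x=\Psi(x,\cdot)/\Psi(x,0)$ belongs to $\mathcal G$, with potentials

$$U_i(y)=V_i\Big(\frac{x_i+y}{\sqrt2}\Big)+V_i\Big(\frac{x_i-y}{\sqrt2}\Big)-2V_i\Big(\frac{x_i}{\sqrt2}\Big).$$

Take independent copies of $\xi$ and $\xi'$. Rotation invariance, and the definition of $\kappa$ applied in each variable, give

$$(\mathbb Ef(\xi'))^2=\mathbb E\Psi(\xi_1',\xi_2')\le\kappa\,\mathbb E\Psi(\xi_1',\xi_2)\le\kappa^2\,\mathbb E\Psi(\xi_1,\xi_2)=\kappa^2(\mathbb Ef(\xi))^2.$$

The two ends are equal. The nonnegative continuous function $x\mapsto\kappa\mathbb E\Psi(x,\xi)-\mathbb E\Psi(x,\xi')$ therefore vanishes on the support of $\xi'$. So $f_x$ is a maximizer for every $x$ in that support, including $x=0$.

Each $\xi_i'$ has a density, so we can choose $x$ in the support such that every $V_i'$ is differentiable at $x_i/\sqrt2$. Then $U_i(y)=\theta_iy^2/2+o(y^2)$ as $y\to0$, with $\theta_i\ge0$. Starting from $f_x$, apply the operation $f\mapsto f_0$ repeatedly. This produces maximizers with potentials $2^jU_i(2^{-j/2}y)$, which converge to $\theta_iy^2/2$. With $\Theta=\operatorname{diag}(\theta_i)$, dominated convergence gives

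$$\kappa=\left(\frac{\det(\mathrm{Id}+\Theta K)}{\det(\mathrm{Id}+\Theta K')}\right)^{1/2}\le1.$$

Finally, take $V_i(y)=\frac b2(|y|-t)_+^2$ and let $b\to\infty$. □

### Step Three

Let $G$ be a compact symmetric convex set and $V$ a symmetric convex body. For $0<s\le\rho$, we measure the entropy of the pair $(G,V)$ between the scales $s$ and $\rho$ in three ways:

$$Q_1(s,\rho)=\frac{M(G,sV)}{M(G,\rho V)},\qquad Q_2(s,\rho)=M(G\cap\rho V,sV),$$

$$Q_3(s,\rho)=M\big(G,\ sV+(s/\rho)G\big).$$

Each is nonincreasing in $s$ and nondecreasing in $\rho$. The next lemma adapts [2, Lemmas 7 and 10].

*Lemma 10:* We have

$$Q_2(s,\rho)\le Q_1(s/2,3\rho).\tag{13}$$

Moreover, $Q_i(s,\rho)\le Q_j(s/8,3\rho)$ for all $i,j\in\{1,2,3\}$.

*Proof:* Let $x$ range over a $3\rho V$-separated subset of $G$, and $y$ over an $sV$-separated subset of $G\cap\rho V$. The points $(x+y)/2\in G$ are $(s/2)V$-separated. This proves (13).

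Now let $x$ range over a $2\rho V$-separated subset of $G$, and $y$ over an $(sV+(s/\rho)G)$-separated subset. The points $\frac12(y+\frac s{2\rho}x)\in G$ are $(s/2)V$-separated. Hence $Q_3(s,\rho)\le Q_1(s/2,2\rho)$.

The set $G$ is covered by $M(G,\rho V)$ translates of $2(G\cap\rho V)$. Hence $Q_1(s,\rho)\le Q_2(s/2,\rho)$.

Finally, $G$ is covered by $Q_3(s,\rho)$ translates of $sV+(s/\rho)G$, each of which is covered by $M(G,\rho V)$ translates of $2sV$. Replacing $s$ by $s/4$ gives $Q_1(s,\rho)\le Q_3(s/4,\rho)$. The four inequalities together prove the lemma. □

The next proof begins with Maurey's empirical method. It then alternates averaging, which reduces the variance, with rounding, which keeps the number of possible values small.

*Lemma 11:* Let $A=\operatorname{conv}\{\pm y_1,\dots,\pm y_m\}$, let $h\ge\ln(16m)$, and let $\rho=200\Lambda(m)$. Suppose that $|y_i|\le10\sqrt h$ for all $i$, and that the pair $(A,B)$ satisfies $Q_2(1,\rho)\le e^h$ and $Q_3(1,\rho)\le e^h$. Then $W(A\cap\rho B)\le5\rho\sqrt h$.

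*Proof:* Let $V=B+A/\rho$, and let $\|\cdot\|_V\le|\cdot|$ be the norm with unit ball $V$. The bound on $Q_3$ provides a map $\pi:A\to A$, taking at most $e^h$ values, with $x-\pi(x)\in V$ for all $x\in A$.

Fix $a\in A\cap B$. Let $Z_0$ be the average of $\lceil h/\ln(16m)\rceil$ independent random elements of $\{\pm y_i\}$, each with mean $a$. Then $\mathbb E|Z_0-a|^2\le100\ln(16m)$, and $Z_0$ lies in a set of at most $e^{2h}$ points that does not depend on $a$.

With $Z_{j-1}'$ an independent copy of $Z_{j-1}$, define

$$Z_j=\pi\Big(\frac{Z_{j-1}+Z_{j-1}'}2\Big),\qquad R_j=\frac{Z_{j-1}+Z_{j-1}'}2-Z_j\in V.$$

By induction, $Z_j$ differs by an element of $jV$ from an average of $2^j$ independent copies of $Z_0$. Take $J=\lceil\log_2(100\ln(16m))\rceil\le10\Lambda(m)$. Then $\mathbb E\|Z_J\|_V\le J+2$. With $b=2J+2\le\rho/8$, we obtain

$$a=\mathbb EZ_J+\sum_{j=1}^J\mathbb ER_j,\qquad\mathbb E\|Z_J\|_V+\sum_{j=1}^J\mathbb E\|R_j\|_V\le b.\tag{14}$$

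All values of $Z_J,R_1,\dots,R_J$ lie in a set of at most $e^h+e^{4h}+e^{2h}$ points that does not depend on $a$. For each nonzero point $z$ of that set, fix $u_z\in B$ with $z/\|z\|_V\in u_z+A/\rho$. Let $U$ be the convex hull of $0$ and the points $u_z$. It has at most $e^{5h}$ vertices, so $W(U)\le\sqrt{10h}$.

By (14), $a=bu+(b/\rho)a'$ for some $u\in U$ and $a'\in A$. Since $|a|\le1$ and $|u|\le1$, we have $|a'|\le2\rho$, and so $a'\in2(A\cap\rho B)$. As $a$ was arbitrary,

$$W(A\cap B)\le\frac\rho8\sqrt{10h}+\frac14W(A\cap\rho B).$$

The bound on $Q_2$ shows that $A\cap\rho B$ is covered by at most $e^h$ translates of $2(A\cap B)$ with centers in $\rho B$. Therefore

$$W(A\cap\rho B)\le\rho\sqrt{2h}+2W(A\cap B).$$

Combining the last two inequalities proves the lemma. □

*Proof of Theorem 4:* Rescale $k$ so that $\epsilon=\alpha/4096$. Let $A=A_k$, with feature vectors $y_1,\dots,y_m$, and put

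$$\rho=200\Lambda(m),\qquad\Delta=\ln\frac{\mathcal M(2\epsilon,k)}{\mathcal M(27\rho,k)},\qquad h=\beta\Delta+\ln(16m).$$

Write $Q_i$ for the quantities of the pair $(A,B)$, and $Q_i^\circ$ for those of $(B,A^\circ)$. We have $(A\cap9\rho B)^\circ\supset\frac12(A^\circ+B/(9\rho))$. Theorem 2 and Lemma 10 therefore give

$$Q_2(1/64,9\rho)\le Q_3^\circ(\alpha/256,9\rho)^\beta\le Q_1^\circ(2\epsilon,27\rho)^\beta\le e^h.\tag{15}$$

We claim that there is a subspace $E$ of dimension at most $h$ such that every $y_i$ is within $10\sqrt h$ of $E$. Let $q=\lceil h\rceil$. If the $y_i$ span fewer than $q$ dimensions, take their span. Otherwise, choose $q$ of them that span a parallelepiped of maximal volume, and let $E_1$ be their span. Let $d_0$ be the least distance from one chosen vector to the span of the other $q-1$, and let $E$ be a span realizing it. By maximality, every $y_i$ is within $d_0$ of $E$.

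The coordinate functionals of the chosen basis of $E_1$ have norm at most $1/d_0$. For a uniform random point of $4B\cap E_1$, the expected sum of the absolute coordinates is thus at most $4\sqrt q/d_0$. If $d_0\ge8\sqrt q$, at least half the volume of $4B\cap E_1$ would lie in $A$. This would give $Q_2(1,4)\ge4^q/2>e^h$, contrary to (15). Hence $d_0<8\sqrt q\le10\sqrt h$, as claimed.

Let $A'$ be the orthogonal projection of $A$ onto $E^\perp$, and write $Q_i'$ for the quantities of the pair $(A',B)$ in $E^\perp$. Lifting separated sets shows that $Q_3'\le Q_3$. By Lemma 10 and (15),

$$\max\{Q_2'(1,\rho),Q_3'(1,\rho)\}\le Q_3(1/8,3\rho)\le Q_2(1/64,9\rho)\le e^h.$$

Lemma 11 now applies to $A'$ (its conclusion is trivial if $A'=\{0\}$), and gives

$$W(A\cap\rho B)\le\rho\sqrt{\dim E}+W(A'\cap\rho B)\le6\rho\sqrt h.$$

Choose

$$t=4W(A\cap27\rho B)\le648\rho\sqrt h,\qquad\frac{u^2}2=\Delta+\frac14\ln(16m).$$

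Since $h\le2\beta u^2$, we have $t/u\le C_0\Lambda(m)\epsilon$ for an absolute constant $C_0$. By (6),

$$\frac{e^{u^2/2}}{P_k(t)}\le2(16m)^{1/4}e^\Delta\mathcal M(27\rho,k)=4m^{1/4}\mathcal M(2\epsilon,k)\le4m^{1/4}\mathcal N(\epsilon,k).\qquad□$$

### Step Four

For $S\subset X$, let $k_S$ be the restriction of $k$ to $S$, and let $\|\cdot\|_S$ be the supremum norm on $S$.

*Lemma 12:* Let $X$ be finite and suppose $\mathcal F_k\not\subset\delta B_\infty$. Then there are an integer $p\ge16$ and a set $S\subset X$ with $|S|\le p^2$ such that

$$\mathcal M(\delta/16,k_S)\ge p\,\mathcal M(4\delta,k).$$

*Proof:* Let $f_1,\dots,f_p$ be a largest $(\delta/8)B_\infty$-separated subset of $\mathcal F_k\cap\delta B_\infty$. This intersection contains a segment of length $2\delta$, so $p\ge16$. Form $S$ by choosing, for each $f_i$ and each difference $f_i-f_j$ with $i<j$, a point at which its norm is attained. Then $|S|\le p^2$, and the $f_i$ remain separated on $S$.

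If $f\in\mathcal F_k$ and $\|f\|_\infty=\delta$, then $f$ is within $\delta/8$ of some $f_i$, so $\|f\|_S\ge3\delta/4$. By scaling, $\|f\|_S\ge\frac34\|f\|_\infty$ whenever $f\in\mathcal F_k$ and $\|f\|_\infty\ge\delta$. Applying this to half-differences gives $\mathcal M(3\delta,k_S)\ge\mathcal M(4\delta,k)$.

Finally, (13) for the pair $(\mathcal F_{k_S},B_\infty)$, with $s=\delta/8$ and $\rho=\delta$, gives $p\le\mathcal M(\delta/16,k_S)/\mathcal M(3\delta,k_S)$. □

### Conclusion

*Proof of (2):* First let $m<\infty$. Fix $\epsilon>0$ and put $\delta=32C_0\Lambda(m)\epsilon$. We show that

$$\mathcal N(4\delta,k)\le\mathcal N(\epsilon,k').\tag{16}$$

This is trivial if $\mathcal F_k\subset\delta B_\infty$. Otherwise take $p$ and $S$ from Lemma 12. The kernel $k_S$ is nonzero, and hence so is $k_S'$. Take $t,u$ from Theorem 4 applied to $k_S'$, so that $2t/u\le\delta/16$. By (5) and Lemmas 8 and 9,

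$$p\,\mathcal M(4\delta,k)\le\mathcal M(\delta/16,k_S)\le\frac{e^{u^2/2}}{P_{k_S}(t)}\le\frac{e^{u^2/2}}{P_{k_S'}(t)}\le4\sqrt p\;\mathcal N(\epsilon,k').$$

Since $4\sqrt p\le p$, this proves (16), and hence (2) with the factor $\Lambda(m)$.

Now let $X$ be arbitrary. Suppose $\mathcal N(\epsilon,k')\le n$, and put $\delta=32C_0\Lambda(n^2)\epsilon$. If $\mathcal N(8\delta,k)>n$, then $\mathcal F_k$ contains $n+1$ functions at mutual distance greater than $8\delta$. They remain so on a set $S$ of at most $\binom{n+1}2\le n^2$ points. Then $\mathcal N(4\delta,k_S)>n$, contradicting (16) on $S$. Since $\Lambda(n^2)\le2\Lambda(n)$, this proves (2) with the factor $\Lambda(n)$. □

*Proof of Theorem 6 for $p\ne2$:* Fix $\epsilon$ and let $h=(a/\epsilon)^p$. If $h<\ln2$, then $\mathcal N(\epsilon,k')=1$. In that case $k(x,x)\le k'(x,x)\le\epsilon^2$ for all $x$, and $\mathcal N(\epsilon,k)=1$.

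Let $h\ge\ln2$. Consider any $S$ with $|S|\le e^{6h}$ and $k_S\ne0$, and put $A=A_{k_S'}$. Below, $C_p$ may change from line to line. Theorem 2 gives $\ln N(A,sB)\le C_p(a/s)^p$ for all $s>0$. If $p<2$, Dudley's inequality gives

$$W(A\cap2\epsilon B)\le C_p\int_0^{2\epsilon}(a/s)^{p/2}\,ds\le C_p\epsilon\sqrt h.$$

If $p>2$, we apply it to the at most $2e^{6h}$ vertices of $A$ and obtain

$$W(A\cap2\epsilon B)\le W(A)\le C\epsilon\sqrt h+C_p\int_\epsilon^\infty(a/s)^{p/2}\,ds\le C_p\epsilon\sqrt h.$$

In both cases, (6) and Lemmas 8 and 9 give $P_{k_S}(C_p\epsilon\sqrt h)\ge e^{-h}/2$. Then (5) with $u^2=2h$ gives $\mathcal M(C_p\epsilon,k_S)\le2e^{2h}\le e^{3h}$.

Any $\lfloor e^{3h}\rfloor+1$ separated functions on $X$ would remain separated on some such $S$. Hence $\ln\mathcal N(C_p\epsilon,k)\le3h$, and rescaling $\epsilon$ finishes the proof. □

## Appendix B
## Proof That (2) Cannot Be Improved

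*Proof of Lemma 7:* Write $c(i,i')=\langle u_i,u_{i'}\rangle$ with $u_i\in\mathbb R^v$, where $v$ is the rank of $c$. The feature vectors of $k[c]$ are $a_x\otimes u_i$. A weight vector is a family $w=(w_b)_{b\in\mathbb Z_D}$ of $D\times v$ matrices. Maximizing over the signs shows that the corresponding function has supremum norm $\max_i\nu_i(w)$, where

$$\nu_i(w)=\sum_{j=1}^D\frac{\|w_{j+\chi(i)}u_i\|_1}{j\sqrt D}\le\sum_{j=1}^D\frac{|w_{j+\chi(i)}u_i|}j.\tag{17}$$

*Part a):* We first show that the Euclidean unit ball of $(\mathbb R^D)^D$ has an $\epsilon$-cover of size at most $\exp(13D/\epsilon^2)$ in the norm $\sum_j|z_j|/j$.

One point suffices if $\epsilon^2\ge2$. Otherwise let $q=\lceil4/\epsilon^2\rceil\le6/\epsilon^2$, and add zero blocks if $q>D$. The blocks with $j>q$ contribute at most $q^{-1/2}\le\epsilon/2$ to the norm. In the first $q$ blocks, consider the ellipsoid

$$\mathcal E=\Big\{z:\sum_{j\le q}(q/j)^2|z_j|^2\le1\Big\}\subset B.$$

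Its points also have norm at most $q^{-1/2}$. Comparing volumes gives

$$N(B,\mathcal E)\le3^{qD}(q^q/q!)^D\le(3e)^{qD}\le\exp(13D/\epsilon^2),$$

as required.

For $c=\mathrm{Id}$, the weight vector splits into $r$ orthogonal parts, one for each cluster. Round their squared norms up to multiples of $1/r$. The rounded values sum to at most $2$, so there are at most $\binom{3r}r\le e^{3r}$ possible outcomes. For each outcome, the product of the rescaled covers has at most $\exp(26D/\epsilon^2)$ points.

*Part b):* By (17), $\mathbb E\nu_i(g)\le|u_i|L\sqrt D\le\sqrt D$, and $\nu_i$ is $\sqrt2$-Lipschitz. Hence

$$\mathbb E\max_i\nu_i(g)\le\sqrt D+2\sqrt{\ln r}\le3\sqrt D.$$

So $P_{k[c]}(6\sqrt D)\ge1/2$. Apply (5) with $t=6\sqrt D$ and $u=2t/\epsilon$.

*Part c):* Let $\nu=r^{-1}\sum_i\nu_i\le\max_i\nu_i$. Since $|u_i|^2\ge1/e$,

$$\mathbb E\nu(g)\ge\sqrt{2/(\pi e)}\,L\sqrt D\ge0.45\,L\sqrt D.$$

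The hypothesis on color classes says that $\sum_{i:\chi(i)=b}u_iu_i^\top\preceq\mathrm{Id}$ for each $b$. For each $j$, therefore,

$$\frac1r\sum_i|w_{j+\chi(i)}u_i|\le\Big(\frac1r\sum_i|w_{j+\chi(i)}u_i|^2\Big)^{1/2}\le\frac{|w|}{\sqrt r}.$$

Thus the seminorm $\nu$ is $(L/\sqrt r)$-Lipschitz, and Gaussian concentration gives

$$P_{k[c]}(L\sqrt D/4)\le e^{-Dr/50}.$$

The weight space has dimension $D^2v\le Dr$, so $|g|\le\sqrt{2Dr}$ with probability at least $1/2$. On that event, the function with weight $g$ lies in $\sqrt{2Dr}\,\mathcal F_{k[c]}$. For $\epsilon=L/(6\sqrt r)$, this set is covered by $\mathcal N(\epsilon,k[c])$ cubes of radius $\epsilon\sqrt{2Dr}\le L\sqrt D/4$. Anderson's inequality gives $1/2\le\mathcal N(\epsilon,k[c])\,e^{-Dr/50}$. □

This completes the proof of (3), which shows that the factor $\Lambda(m)$ is optimal.

For the factor $\Lambda(n)$, take $I=\mathbb Z_D$ and $\chi(i)=i$, so that $r=D$. Let $k=k[\mathbf 1]$ and $k'=k[\mathrm{Id}]$. Then $k\sqsubseteq k'$ by Proposition 5. For large $D$ and $n=\lfloor e^{D^2/100}\rfloor$, Lemma 7a) and c) give

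$$\epsilon_n(k')\le\frac{100}{\sqrt D},\qquad\epsilon_n(k)\ge\frac L{6\sqrt D},$$

while $\Lambda(n)\le3L$.

The same pair settles the case $p=2$ of Theorem 6. Since $\mathcal N(\epsilon,k')=1$ for $\epsilon^2\ge2$, Lemma 7a) gives $\epsilon^2\ln\mathcal N(\epsilon,k')\le32D$ for all $\epsilon$. At $\epsilon=L/(6\sqrt D)$, Lemma 7c) gives $\epsilon^2\ln\mathcal N(\epsilon,k)\ge L^2D/2000$ for large $D$. The ratio of these two bounds tends to infinity with $D$. □
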